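\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=25mm]{geometry}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{assum}[thm]{Assumption}

\newcommand{\X}{\mathsf{X}}
\newcommand{\Pt}{\mathsf{P}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\E}{\operatorname{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Large Deviations and the Comparison of\\ Resampling Schemes for Particle Filtering}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper compares multinomial, residual, stratified and systematic resampling through the exponential decay of the error probabilities of the whole particle filter. The time horizon is finite. The weights are bounded and positive, and their law given the parent particle is equivalent to Lebesgue measure on a fixed interval. In this setting, a large deviation principle is established for each of the four schemes, with particles that are neither sorted nor shuffled. The rate functions of the residual and stratified schemes are shown to be at least that of the multinomial scheme, and the cases of equality are determined exactly. Finally, a counter-example shows that the error exponent of systematic resampling can be smaller than that of multinomial resampling by an arbitrarily large factor.
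\end{abstract}

\section{Introduction}

A particle filter \cite{gordon} approximates a sequence of conditional distributions by a population that is repeatedly weighted, resampled and moved. The four standard ways of resampling are the multinomial, residual \cite{liuchen}, stratified \cite{kitagawa} and systematic \cite{carpenter} schemes. Douc, Capp\'e and Moulines \cite{dcm} compared them through the conditional variance of one step. They proved that the residual and stratified schemes are never worse than the multinomial one. They also found an interleaved population on which the systematic scheme is much worse, and suggested that such populations are rare. Here we ask how likely the complete algorithm is to make an error of a given size. Rare populations cannot be ignored in this question, since their probability has to be set against the damage they do.

Let $\X$ be a Polish space, $\nu_0$ an initial law, $q_1,\dots,q_T$ Markov kernels, and $g_0,\dots,g_{T-1}$ bounded positive measurable functions (the likelihoods). The \emph{bootstrap filter} with $n$ particles runs as follows.
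\begin{itemize}
\item At time $0$, draw $\xi_0^1,\dots,\xi_0^n$ independently from $\nu_0$.
\item At each time $k<T$, resample $n$ particles with weights proportional to $g_k(\xi_k^i)$, and list them in the order of their parents. Move them independently according to $q_{k+1}$ to obtain $\xi_{k+1}^1,\dots,\xi_{k+1}^n$.
\end{itemize}
The empirical measure $\eta_k^n=n^{-1}\sum_i\delta_{\xi_k^i}$ approximates the predictive distribution $\eta_k$ given by
\[
\eta_0=\nu_0,\qquad \eta_{k+1}=\Phi_k(\eta_k),\qquad
\Phi_k(\mu)(f)=\frac{\mu(g_k\,q_{k+1}f)}{\mu(g_k)} .
\]
We write $\eta^n=(\eta_0^n,\dots,\eta_T^n)$ and $\eta=(\eta_0,\dots,\eta_T)$, and use the topology of weak convergence. The sequence $\eta^n$ satisfies a \emph{large deviation principle} (LDP) with good rate function $I$ if the sets $\{I\le R\}$ are compact and, for every Borel set $B$,
\[
-\inf_{B^\circ}I\le\liminf_n\frac1n\log\PP(\eta^n\in B)\le\limsup_n\frac1n\log\PP(\eta^n\in B)\le-\inf_{\overline B}I .
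\]

For multinomial resampling, the LDP goes back to Del Moral and Guionnet \cite{dmg}; see also \cite{delmoral}, and \cite{dgn} for moderate deviations. With $H(\cdot\,|\,\cdot)$ denoting relative entropy, the rate function is
\begin{equation}\label{eq:J}
J(\mu)=H(\mu_0\,|\,\nu_0)+\sum_{k<T}H\big(\mu_{k+1}\,|\,\Phi_k(\mu_k)\big).
\end{equation}
Work on the other schemes has concentrated on consistency and on Gaussian fluctuations. Central limit theorems for residual resampling are given in \cite{chopin,dcm}, and asymptotic error bounds for conditionally independent schemes in \cite{webber}. Gerber, Chopin and Whiteley \cite{gcw} prove that stratified resampling is consistent, and obtain a central limit theorem for sorted particles. Flenghi and Jourdain \cite{fj} prove a central limit theorem for one stratified step applied to unsorted independent particles. To our knowledge, no LDP has been published for the residual, stratified or systematic filter.

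The last two schemes raise two difficulties. They depend on the order of the particles, and this order is inherited, so the empirical measures do not in general form a Markov chain. They are also very sensitive to the normalization of the weights: a relative change of order $1/n$ moves the selection points by a whole stratum. The role of the normalization at the central limit scale is emphasized in \cite{fj}.

Our approach is to read the filter \emph{one family at a time}, a family being the set of descendants of one initial particle. When the normalizing constants are frozen, successive families interact only through a variable with compact range. This gives a Markov chain and a rate function of Donsker--Varadhan type \cite{dv}. The block construction used for this chain is in the spirit of the regeneration method of \cite{ney}. The specific work consists in unfreezing the normalizing constants, which depend on all the families.

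Section~\ref{sec:descr} describes the four algorithms in this form. Section~\ref{sec:ldp} proves the LDP, assuming that the law of each weight given its parent is equivalent to Lebesgue measure on a fixed interval. Section~\ref{sec:comp} compares the rate functions under the same assumption.

\section{Sequential Description of the Resampling Algorithms}
\label{sec:descr}

Each scheme will be written as a rule that scans the particles from left to right. A particle at $x$ has normalized weight $w=g_k(x)/c_k$, where $c_k$ is the average weight of its generation. It also carries independent \emph{marks} $v_1,v_2,\dots$, uniform on $(0,1)$. The rule reads $w$, the marks and a current \emph{phase} in a compact set $\Theta$. It returns a number of children $N$ and a new phase.

\subsection{Multinomial and Residual Resampling}

Here $\Theta$ is a single point. Put $\kappa(w)=0$ for the multinomial scheme and $\kappa(w)=\lfloor w\rfloor$ for the residual scheme. The points $p_j=-\log(v_1\cdots v_j)$ form a Poisson process, and we set
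\[
N=\kappa(w)+\#\{j:p_j\le w-\kappa(w)\}.
\]
Conditioned on adding up to $n$, these counts have the law prescribed by the scheme. The conditioning asks that a Poisson variable with integer mean at most $n$ be equal to its mean. By Stirling's formula, it has probability at least $1/(e\sqrt n)$.

\subsection{Stratified and Systematic Resampling}

The particles are laid end to end as intervals of length $w$, and each has as many children as it contains selection points.

For the systematic scheme, the phase is the distance $r\in\Theta=[0,1]$ to the next point. The points ahead are $p_j=r+j-1$, $j\geq1$. For the stratified scheme, the phase also records the offset $u$ of the next point within its stratum. Thus $\Theta=\{(r,u):0\le u\le1,\ 0\le r\le1+u\}$, and the points ahead are
\[
p_1=r,\qquad p_j=r-u+j-1+v_j\quad(j\ge2).
\]
In both cases $N=\#\{j:p_j\le w\}$, and $r$ is replaced by $p_{N+1}-w$. In the stratified case, $u$ is replaced by $v_{N+1}$ if $N\ge1$. The offsets that are revealed in this way are independent, uniform and independent of the weights. Starting from $r=U$, or from $(r,u)=(U,U)$, with $U$ uniform, we recover the usual algorithms.

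Let $\varpi$ be the law of the phase seen from a uniformly distributed position in a stratum. If the phase has law $\varpi$, then a particle of any given weight $w$ has $w$ children on average and leaves a phase of law $\varpi$. The same holds trivially for the first two schemes.

\subsection{The Filter as a Sequence of Families}

Let $\Pt$ be the law of a random tree $z$ of depth $T$, in which each node of generation $k<T$ has an infinite sequence of potential children. The root has a state drawn from $\nu_0$. Given the state $x$ of a node of generation $k$, its children have independent states drawn from $q_{k+1}(x,\cdot)$. All nodes carry independent marks. The space of trees is Polish for the product topology.

Fix $c\in(0,\infty)^T$ and $\theta=(\theta_0,\dots,\theta_{T-1})\in\Theta^T$. Keep the root. For $k=0,\dots,T-1$, scan the kept nodes of generation $k$ in lexicographic order. Apply the rule to each of them, with weight function $w_k=g_k/c_k$ and running phase $\theta_k$, and keep its first $N$ children. The kept nodes form the \emph{family}. We denote by
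\[
O_k^c(\theta,z)\quad\text{and}\quad\Psi^c(\theta,z)
\]
the sum of the Dirac masses at the states of the kept nodes of generation $k$, and the final vector of phases. The \emph{run with constants $c$} along trees $Z_1,Z_2,\dots$ is the sequence $\theta^i=\Psi^c(\theta^{i-1},Z_i)$.

Applying the property of $\varpi$ to one generation after another gives the following \emph{equilibrium property}. Under $\varpi^{\otimes T}\otimes\Pt$, the vector $\Psi^c$ has law $\varpi^{\otimes T}$, and
\begin{equation}\label{eq:equil}
\E O^c_0=\nu_0,\qquad \E O^c_{k+1}(f)=\E O_k^c(w_k\,q_{k+1}f).
\end{equation}

Now let $Z_1,\dots,Z_n$ be independent with law $\Pt$, and let $\theta^0$ consist of independent initial phases of the algorithm. Since $O_k^c$ involves only $c_0,\dots,c_{k-1}$, the relations
\[
L_k^n=\frac1n\sum_{i=1}^nO_k^C(\theta^{i-1},Z_i),\qquad C_k=L_k^n(g_k)
\]
define random constants $C$ and their run recursively in $k$. We stop if a generation does not have exactly $n$ members, and let $E_n$ be the event that this never happens. For the stratified and systematic schemes, $E_n$ has probability one and $L^n$ has the law of $\eta^n$. For all four schemes,
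\begin{equation}\label{eq:repr}
\PP(E_n,\,L^n\in B)\le\PP(\eta^n\in B)\le(e\sqrt n)^T\,\PP(E_n,\,L^n\in B).
\end{equation}

We say that a step $(c,\theta,z)$ is \emph{$\delta$-clear} if all the comparisons made in building the family have a margin greater than $\delta$. These are the comparisons of the $p_j$ with $w$ or, for the residual scheme, of the $p_j$ with $w-\lfloor w\rfloor$ and of $w$ with the integers. The following \emph{stability property} is read off from the rules. Consider two runs with the same initial phase and the same trees, but with constants $c$ and $c'$. As long as they have kept the same nodes, their phases and margins in generation $k$ differ by at most
\begin{equation}\label{eq:stab}
|1/c_k-1/c_k'|\times(\text{sum of $g_k$ over the nodes scanned so far, including the current one}).
\end{equation}

\section{Large-Deviation Behavior of the Filter}
\label{sec:ldp}

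The following assumption is in force in the rest of the paper.

\begin{assum}\label{assum}
For each $k<T$ there is a bounded interval $(a_k,b_k)$ with the following property. The law of $g_k$ under $\nu_0$ (if $k=0$), or under $q_k(x,\cdot)$ for every $x$ (if $k\ge1$), is equivalent to Lebesgue measure on $(a_k,b_k)$.
\end{assum}

No mixing or continuity is required, $a_k$ may be zero, and $q_T$ is arbitrary. The assumption excludes discrete state spaces. It holds on $\mathbb R^d$ when $\nu_0$ and the kernels have positive densities and the $g_k$ are real-analytic and non-constant. Indeed, the critical points and the critical values of $g_k$ then form null sets. This covers non-degenerate linear Gaussian models, and the usual stochastic volatility model with non-zero observations.

For a vector $\mu=(\mu_0,\dots,\mu_T)$ of probability measures, put $c(\mu)=(\mu_k(g_k))_{k<T}$. A law $\Gamma$ of $(\theta,z)$ is \emph{admissible for $\mu$} if, with $c=c(\mu)$,
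\[
\Psi^c(\theta,z)\text{ and }\theta\text{ have the same law under }\Gamma,\qquad
\int O_k^c\,d\Gamma=\mu_k\quad(0\le k\le T).
\]
Its \emph{cost} is $\cH(\Gamma)=H(\Gamma\,|\,\pi\otimes\Pt)$, where $\pi$ is the law of $\theta$ under $\Gamma$.

\begin{thm}\label{thm:ldp}
Under Assumption~\ref{assum}, for each of the four schemes, $\eta^n$ satisfies the LDP with good rate function
\begin{equation}\label{eq:I}
I(\mu)=\inf\{\cH(\Gamma):\Gamma\text{ is admissible for }\mu\}.
\end{equation}
The infimum is attained when it is finite, and $I(\mu)=0$ if and only if $\mu=\eta$.
\end{thm}

Neither the assumption nor \eqref{eq:I} involves the topology of $\X$. Countably many Borel functions can be made continuous by passing to a finer Polish topology with the same Borel sets \cite[Section~13]{kechris}. We may therefore assume that the $g_k$ are continuous. For the same reason, the theorem gives an LDP for $\eta_k^n(f)$ with $f$ merely bounded and measurable, and for the likelihood estimate $\prod_{k<T}\eta_k^n(g_k)$.

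One consequence of Assumption~\ref{assum} is used throughout. The weight of a kept node of generation $k<T$ has a density, conditionally on its marks and on everything scanned before it. Hence
\begin{equation}\label{eq:noties}
\text{for every $(c,\theta)$ and $\Pt$-almost every $z$, the step $(c,\theta,z)$ is $\delta$-clear for some $\delta>0$.}
\end{equation}
Near such a triple, the set of kept nodes is constant, and $\Psi$, the $O_k$ and the margins are continuous in $(c,\theta,z)$.

\subsection{Upper Bound}

Let $\mathcal A$ be the set of bounded continuous functions $F$ such that $\int e^{F(\theta,z)}\Pt(dz)\le1$ for all $\theta$. The variational formula for relative entropy \cite{dz} gives
\begin{equation}\label{eq:dv}
\cH(\Gamma)=\sup_{F\in\mathcal A}\Gamma(F).
\end{equation}
To see this, subtract $\log\int e^{F(\theta,z)}\Pt(dz)$ from an arbitrary bounded continuous $F$ and use Jensen's inequality. Thus $\cH$ is convex and lower semicontinuous. Its level sets are compact, because $\Theta$ is compact and $\cH$ bounds the entropy of the law of $z$ relative to $\Pt$.

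Let $K=[a,b]^T$, where $b=\max_k\sup g_k$ and $0<a<b$. The first lemma shows that there is no exponential gain in choosing the constants after seeing all the trees.

\begin{lem}\label{lem:sup}
Let $\theta_c^i$ be the run with constants $c$. For every $F\in\mathcal A$,
\[
\E\sup_{c\in K}\exp\sum_{i=1}^nF(\theta_c^{i-1},Z_i)\le e^{o(n)} .
\]
\end{lem}

\begin{proof}
This is immediate when $\Theta$ is a point. Otherwise a node has at most $b/a+2$ children, so the number $D$ of possible sets of kept nodes in one tree is finite. Put $F^\delta(\theta,z)=\sup_{|\theta'-\theta|\le\delta}F(\theta',z)$ and
\[
\lambda(\delta)=\sup_{c\in K,\ \theta\in\Theta^T}\int\big(1+D\,\ind\{(c,\theta,z)\text{ is not $\delta$-clear}\}\big)\,e^{F^\delta(\theta,z)}\,\Pt(dz).
\]
Along a sequence on which $\delta\to0$ and $(c,\theta)$ converges, \eqref{eq:noties} shows that the integrand converges almost everywhere to $e^F$, evaluated at the limiting phase. By compactness and dominated convergence, $\limsup_{\delta\to0}\lambda(\delta)\le1$.

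Partition $K$ into $O(n^{2T})$ boxes of side at most $n^{-2}$, and fix one of them. Say that two of its points lie in the same \emph{cell of rank $i$} if their runs keep the same nodes in $Z_1,\dots,Z_i$. Once the kept nodes are prescribed, each comparison confines a single coordinate $c_k$ to an interval. The cells are therefore boxes, and we represent each cell by its center.

By \eqref{eq:stab}, there is $\delta_n=O(1/n)$ such that the following holds for all $i<n$. On a cell of rank $i$, the phase $\theta_c^i$ stays within $\delta_n$ of its value at the center. If step $i+1$ is $\delta_n$-clear for the center, the cell is also a cell of rank $i+1$. In any case it splits into at most $D$ such cells.

Give mass one to the initial box. Give each cell of rank $i+1$ the mass of the cell of rank $i$ that contains it, multiplied by $\exp F^{\delta_n}(\theta_c^i,Z_{i+1})$, where $c$ is the center of the latter cell. The cells of rank $i$ and their masses are independent of $Z_{i+1}$. So the expected total mass at rank $n$ is at most $\lambda(\delta_n)^n\le e^{o(n)}$. This total mass bounds the supremum over the box. Summing over the boxes proves the lemma.
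\end{proof}

Let $\sigma(z)$ be the size of the family obtained when each node of generation $k<T$ keeps $\lfloor b/a\rfloor+2+\#\{j:v_1\cdots v_j\ge e^{-b/a}\}$ children. It bounds the size of every family with $c\in K$. By induction on the depth, $\Pt(e^{t\sigma})<\infty$ for all $t$. The entropy inequality then shows that $\sigma$ is uniformly integrable on each level set of $\cH$.

\begin{lem}\label{lem:closed}
Let $c^n\in K$ and $\Gamma^n\to\Gamma$, with $\cH(\Gamma)<\infty$ and $\sigma$ uniformly integrable under the $\Gamma^n$. Assume that the $\mu_k^n=\int O_k^{c^n}d\Gamma^n$ are probability measures with $c(\mu^n)=c^n$. Assume also that the laws of $\theta$ and $\Psi^{c^n}$ under $\Gamma^n$ differ by $o(1)$ in total variation. Then a subsequence of $\mu^n$ converges to some $\mu$ for which $\Gamma$ is admissible.
\end{lem}

\begin{proof}
Take a subsequence along which $c^n\to c$. Since $\Gamma\ll\pi\otimes\Pt$, property \eqref{eq:noties} holds $\Gamma$-almost everywhere. By the continuous mapping theorem, $\Psi^{c^n}$ and $O_k^{c^n}(f)$ converge in law for bounded continuous $f$. The means of $O_k^{c^n}(f)$ converge by uniform integrability. The choices $f=1$ and $f=g_k$ show that the limits $\mu_k$ are probability measures with $c(\mu)=c$.
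\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ldp}: goodness and upper bound]
We use induction on $T$, the case $T=0$ being Sanov's theorem. Fix $R<\infty$. The level set $\{I\le R\}$ for horizon $T-1$ is compact, so we can choose $a>0$ such that $\mu_k(g_k)>a$ on it for all $k<T$. The induction hypothesis and \eqref{eq:repr} give
\[
\PP(E_n,\,C\notin K)\le e^{-nR+o(n)}.
\]
Deleting the last generation and the last phase preserves admissibility and does not increase the cost. Hence $I(\mu)\le R$ implies $c(\mu)\in K$. Lemma~\ref{lem:closed} and the compactness of the level sets of $\cH$ now show that the infimum in \eqref{eq:I} is attained and that $\{I\le R\}$ is compact.

Let $B$ be closed and $0<R<\inf_BI$. On $E_n$, put $\hat\Gamma^n=n^{-1}\sum_i\delta_{(\theta^{i-1},Z_i)}$. Exponential tightness in Sanov's theorem gives a compact set $\mathcal K$ such that $\PP(E_n,\,\hat\Gamma^n\notin\mathcal K)\le e^{-nR+o(n)}$. For $j\geq1$, choose $t_j$ such that $\Pt(\exp\{j(R+j+1)\sigma\ind_{\sigma>t_j}\})\le e$. By Chernoff's bound, outside an event of probability at most $e^{-nR}$,
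\begin{equation}\label{eq:ui}
\hat\Gamma^n(\sigma\ind_{\sigma>t_j})\le1/j\qquad\text{for all }j\ge1 .
\end{equation}

Consider the outcomes in $E_n$ for which $L^n\in B$, $C\in K$, $\hat\Gamma^n\in\mathcal K$ and \eqref{eq:ui} holds. There is an open neighborhood $V$ of $\{\cH\le R\}$ which, for large $n$, contains none of the corresponding $\hat\Gamma^n$. Otherwise a sequence of them would converge to a law of cost at most $R$. Since the laws of $\theta$ and $\Psi^C$ under $\hat\Gamma^n$ differ by $O(1/n)$, Lemma~\ref{lem:closed} would produce $\mu\in B$ with $I(\mu)\le R$.

By \eqref{eq:dv}, the compact set $\mathcal K\setminus V$ is covered by finitely many sets $\{\Gamma:\Gamma(F)>R\}$ with $F\in\mathcal A$. By Lemma~\ref{lem:sup}, each event $E_n\cap\{C\in K,\ \hat\Gamma^n(F)>R\}$ has probability at most $e^{-nR+o(n)}$. The upper bound follows from \eqref{eq:repr}.
\end{proof}

\subsection{Lower Bound}
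\label{sec:lower}

Fix $\mu$ and an admissible $\Gamma$ of finite cost, and put $c=c(\mu)$. Absolute continuity implies that $a_k<c_k<b_k$. Let $\QQ$ be the law of the run with constants $c$ in which $\theta^0\sim\pi$ and $Z_i$ is drawn from $\Gamma(dz\,|\,\theta^{i-1})$. This run is stationary. Let $\PP_\pi$ be the law of the run with $\theta^0\sim\pi$ and independent trees of law $\Pt$. On the first $L$ steps, the entropy of $\QQ$ relative to $\PP_\pi$ is $L\cH(\Gamma)$.

\begin{lem}\label{lem:phase}
Consider the stratified or the systematic scheme, and let $\varrho$ be the uniform probability measure on $\Theta^T$.
\begin{enumerate}
\item[(i)] Under $\QQ$, almost surely, the run keeps infinitely many nodes in each generation, and the total weight of each generation $k<T$ is infinite.
\item[(ii)] $\pi\ll\varrho$.
\item[(iii)] There is $m$ such that, for every $\theta^0$ and for independent trees of law $\Pt$, the measure $\varrho$ is absolutely continuous with respect to the law of $\theta^m$.
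\end{enumerate}
\end{lem}

\begin{proof}
(i) By Poincar\'e recurrence, a stationary non-negative sequence almost surely either vanishes identically or has an infinite sum. So a non-empty generation has infinite total weight, and hence infinitely many children. Induction on $k$ gives the claim.

For the other two claims, use independent trees and condition on the generations before $k$, with their marks. If $\ell\ge1$ nodes are kept in generation $k$, their total normalized weight $t$ has a law equivalent to Lebesgue measure on $(\ell a_k/c_k,\ell b_k/c_k)$. It is independent of the new offsets.

(ii) On the event that these nodes have a child, their final phase has a conditional density on $\Theta$. Thus, under $\PP_\pi$, the law of $\theta^L$ is absolutely continuous on the event that one of the first $L$ families reaches generation $T$. The same then holds under $\QQ$. There $\theta^L$ has law $\pi$, and the probability of the event tends to one by (i).

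(iii) There is $\ell_0\ge4$ such that the interval above contains $(\ell,\ell+1)$ for all $\ell\ge\ell_0$ and all $k$. When $t\in(\ell,\ell+1)$, at least $\ell-1$ children are kept. On this event, the final position $s$ within a stratum has a law equivalent to Lebesgue measure on $(0,1)$, and therefore so has the systematic phase. In the stratified case, let $v$ and $v'$ be the offsets in the current and the next stratum. The final phase is $(v-s,v)$ if $v>s$, and $(1+v'-s,v')$ otherwise. Its law is equivalent to Lebesgue measure on $\Theta$. Take $m=\ell_0+T$ and apply Fubini's theorem one generation at a time.
\end{proof}

Fix a finite set $\mathcal C$ of bounded continuous functions that contains $1$ and the $g_k$. We first keep the constants frozen.

\begin{lem}\label{lem:frozen}
For every $\eps>0$ there are $\delta>0$ and an integer $p$ with the following property. Consider the run with constants $c$, independent trees of law $\Pt$, and the initial phases of the algorithm. For all large multiples $n'$ of $p$, with probability at least $e^{-n'(\cH(\Gamma)+\eps)}$, its first $n'$ steps are $\delta$-clear and
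\begin{equation}\label{eq:frozen}
\Big|\frac1{n'}\sum_{i=1}^{n'}O_k^c(\theta^{i-1},Z_i)(f)-\mu_k(f)\Big|\le\eps\qquad(k\le T,\ f\in\mathcal C).
\end{equation}
\end{lem}

\begin{proof}
Fix a small $\eps'>0$. Call a step $\delta$-tame if it is $\delta$-clear and its family has at most $1/\delta$ nodes.

We first build short bridges between phases; when $\Theta$ is a point they are omitted. Restrict the law of $\theta^m$, started from $\theta$, to the event that all $m$ steps are $\delta$-tame. Let $\psi_\delta(\theta,\cdot)$ be a jointly measurable density of its absolutely continuous part with respect to $\varrho$. By \eqref{eq:noties} and Lemma~\ref{lem:phase}(iii), it increases almost everywhere to a positive limit as $\delta$ decreases to zero along a sequence. Put
\begin{align*}
D_1&=\{\theta:\varrho(\psi_\delta(\theta,\cdot)\ge\delta)\ge2/3\},\\
D_2&=\{\theta:\varrho(\psi_\delta(\cdot,\theta)\ge\delta)\ge2/3,\ (d\pi/d\varrho)(\theta)\le1/\delta\}.
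\end{align*}
For a small enough $\delta=\delta_0$, both sets have $\pi$-measure at least $1-\eps'$, and the initial phase lies in $D_1$ with positive probability. From any $\theta\in D_1$, the law of $\theta^{2m}$ restricted to $\delta_0$-tame steps dominates $(\delta_0^2/3)\varrho$ on $D_2$. It therefore dominates $(\delta_0^3/3)\,\pi(\cdot\cap D_2)$.

Next consider a block $(\theta^0,Z_1,\dots,Z_L)$. Let $G$ be the event that $\theta^0\in D_2$, $\theta^L\in D_1$ and all $L$ steps are $\delta$-tame. For each $L$ we can choose $\delta\le\delta_0$ such that $\QQ(G)\ge1-3\eps'$. Let $\QQ_G$ be the law of the block given $G$. Since $x\log x\ge-1$,
\[
H(\QQ_G\,|\,\pi\otimes\Pt^{\otimes L})\le\frac{L\cH(\Gamma)+1}{1-3\eps'}-\log(1-3\eps').
\]
Under $\QQ$, the block averages of $O_k^c(f)$ are uniformly integrable in $L$, as averages of identically distributed integrable variables. Their means under $\QQ_G$ thus tend to $\mu_k(f)$ as $\eps'\to0$, uniformly in $L$.

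Put $p=2m+L$, and split the first $n'=jp$ steps into $j$ bridges, each followed by a block. On the event that the bridges are $\delta_0$-tame, the joint law of the blocks dominates
\[
\PP(\theta^0\in D_1)\,(\delta_0^3/3)^j\,\big(\ind_G\cdot\pi\otimes\Pt^{\otimes L}\big)^{\otimes j}.
\]
Change measure to $\QQ_G^{\otimes j}$, and apply the law of large numbers to the block averages and to the log-likelihood ratio. We find that the bridges are tame, the blocks lie in $G$, and the averages over the blocks are within $\eps'$ of their $\QQ_G$-means, with probability at least
\[
\exp\big\{-j\big[H(\QQ_G\,|\,\pi\otimes\Pt^{\otimes L})+\log(3/\delta_0^3)+o(1)\big]\big\}.
\]
A bridge contains at most $2m/\delta_0$ nodes. Choosing first $\eps'$ small and then $L$ large gives the result.
\end{proof}

It remains to make the actual normalizing constants agree with the frozen ones to within a small multiple of $1/n$. We set aside a small fraction of the families for this purpose.

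\begin{proof}[Proof of Theorem~\ref{thm:ldp}: lower bound and zero set]
Choose $d>0$ such that $7d<c_k$ and $W_k=[c_k-3d,c_k+3d]\subset(a_k,b_k)$ for all $k<T$. For $\tau>0$, define sets $A_k$ backwards from $A_{T-1}=\X$. A state $x$ belongs to $A_{k-1}$ if the measure $q_k(x,A_k\cap\{g_k\in\cdot\})$ has density at least $\tau$ on $W_k$, except on a set of Lebesgue measure at most $d/2$. By Assumption~\ref{assum} and backward induction, each $A_k$ increases to $\X$ as $\tau\downarrow0$. Fix $\tau$ so small that $\nu_0(A_0\cap\{g_0\in\cdot\})$ has the same property on $W_0$.

Let $0<\beta<1$, and take $\eps$ small compared with $\beta$. Apply Lemma~\ref{lem:frozen}, with $n'$ the largest multiple of $p$ not exceeding $(1-\beta)n$. Condition on a value of $(\theta^0,Z_1,\dots,Z_{n'})$ in the event of that lemma. Let $n_k'$ be the number of nodes of generation $k$ in these frozen families, and $G_k'$ the sum of $g_k$ over them. Put
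\[
\ell_k=n-n'_k,\qquad \Delta_k=n'_kc_k-G_k' .
\]
By \eqref{eq:frozen}, $\ell_k=\beta n+O(\eps n)$ and $\Delta_k=O(\eps n)$ for large $n$. Fix $0<\delta_1<\min(d,\delta\min_kc_k)$.

We now reveal the remaining trees one generation at a time. Suppose that, up to generation $k<T$, the actual system has $n$ members per generation and agrees with the frozen run in its first $n'$ families. Suppose also, if $k\geq1$, that the parents of the other $\ell_k$ nodes of generation $k$ have states in $A_{k-1}$. We require these nodes to have states in $A_k$, and impose the following on their values of $g_k$.
\begin{enumerate}
\item The first $\lfloor\ell_k/4\rfloor$ values lie in $(c_k-2d,c_k-d)$.
\item Each later value, except the last two, lies in $(c_k+d,c_k+2d)$ if the running sum of $g_k-c_k$ is below $\Delta_k$, and in $(c_k-2d,c_k-d)$ otherwise.
\item The last two values bring this sum within $\delta_1$ of $\Delta_k$.
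\end{enumerate}
Each requirement in items 1 and 2 has conditional probability at least $\tau d/2$. After item 1, the distance to $\Delta_k$ is at most $d\ell_k/2+O(\eps n)$. Item 2 makes about $3\ell_k/4$ moves towards $\Delta_k$, each of size between $d$ and $2d$, so it ends within $2d$ of $\Delta_k$. Restricted to states in $A_k$, the sum of the last two values has density at least $2d\tau^2$ on $[2c_k-3d,2c_k+3d]$. So item 3 has conditional probability at least $4d\tau^2\delta_1$.

These requirements give $n|C_k-c_k|\le\delta_1$. By \eqref{eq:stab}, the margins of generation $k$ in the first $n'$ families change by at most $\delta_1/c_k<\delta$. These families therefore keep the same $n'_{k+1}$ children as in the frozen run.

The other nodes must have exactly $\ell_{k+1}$ children. For the stratified and systematic schemes this is automatic. For the other two schemes, note that for large $n$ the normalized weights of these nodes lie in $(1/2,3/2)$, and those in item 1 are less than $1$. Hence $\sum\kappa(w)\le\ell_k-\lfloor\ell_k/4\rfloor\le\ell_{k+1}$. The number of further children is Poisson, with mean between $\ell_k/10$ and $2\ell_k$. It takes the required value, which lies in $[0,2\ell_k]$, with probability $e^{-O(\beta n)}$.

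After $T$ generations, $E_n$ holds and $L^n_k(f)=\mu_k(f)+O(\beta)$ for all $k$ and all $f\in\mathcal C$. The event we have constructed has probability at least
\[
\exp\{-n(\cH(\Gamma)+\eps+M\beta)-o(n)\},
\]
where $M$ depends only on $\tau$, $d$ and $T$. Since $\beta$ and $\mathcal C$ are arbitrary, the lower bound follows from \eqref{eq:repr}.

Finally, $I(\eta)=0$ by \eqref{eq:equil}. Conversely, if $I(\mu)=0$, then some $\pi\otimes\Pt$ is admissible for $\mu$. The chain of phases is $\varrho$-irreducible by Lemma~\ref{lem:phase}(iii), or trivial, so it has at most one invariant probability measure \cite{mt}. Hence $\pi=\varpi^{\otimes T}$, and \eqref{eq:equil} gives $\mu=\eta$.
\end{proof}

\section{Comparison of the Rate Functions}
\label{sec:comp}

We write $I_{\rm mult}$, $I_{\rm res}$ and $I_{\rm strat}$ for the rate functions of the first three schemes. Given $\mu$, put $c=c(\mu)$, $w_k=g_k/c_k$, $\rho_0=\nu_0$ and $\rho_{k+1}=\Phi_k(\mu_k)$, so that $J(\mu)=\sum_kH(\mu_k\,|\,\rho_k)$. When $J(\mu)<\infty$, put
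\[
h_k=\frac{d\mu_k}{d\rho_k}\quad(k\le T),\qquad \bar h_k=q_{k+1}h_{k+1}\quad(k<T).
\]
Note that $\mu_k(w_k\bar h_k)=1$. One may think of $\bar h_k(x)$ as the factor by which the deviation $\mu$ asks a particle at $x$ to multiply its expected number of children.

We use the function $\varphi(x)=x-1-\log x$, which is non-negative and vanishes only at $1$. We also use the formula
\[
H(\mu_k\,|\,\rho_k)=\sup_fj_k(f),\qquad j_k(f)=\mu_k(f)-\rho_k(e^f-1),
\]
where $f$ ranges over bounded measurable functions. When $J(\mu)<\infty$, let $f_k^M$ be $\log h_k$ truncated to $[-M,M]$. By dominated convergence, as $M\to\infty$,
\begin{equation}\label{eq:trunc}
j_k(f_k^M)\to H(\mu_k\,|\,\rho_k),\qquad q_{k+1}e^{f_{k+1}^M}\to\bar h_k\quad\mu_k\text{-a.e.}
\end{equation}

\subsection{Multinomial and Residual Resampling}

The first assertion below recovers the known formula \eqref{eq:J}.

\begin{thm}\label{thm:res}
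Under Assumption~\ref{assum}, $I_{\rm mult}=J$ and $I_{\rm res}\ge J$. If $J(\mu)<\infty$, then
\begin{equation}\label{eq:gap}
I_{\rm res}(\mu)\ge J(\mu)+\sum_{k<T}\mu_k\big(\lfloor w_k\rfloor\,\varphi(\bar h_k)\big),
\end{equation}
with $0\cdot\infty=0$. In that case $I_{\rm res}(\mu)=J(\mu)$ if and only if, for every $k<T$, $\bar h_k=1$ holds $\mu_k$-a.e.\ on $\{w_k\ge1\}$.
\end{thm}

\begin{proof}
For bounded $f_0,\dots,f_T$, put
\[
F=\sum_{k\le T}O^c_k(f_k)-\log\nu_0(e^{f_0})-\sum_{k<T}O^c_k\Big(\kappa(w_k)\log q_{k+1}e^{f_{k+1}}+\big(w_k-\kappa(w_k)\big)\big(q_{k+1}e^{f_{k+1}}-1\big)\Big).
\]
Conditioning on successive generations gives $\Pt(e^F)=1$. For every admissible $\Gamma$, the entropy inequality yields
\[
\cH(\Gamma)\ge\Gamma(F)\ge\sum_{k\le T}j_k(f_k)+\sum_{k<T}\mu_k\big(\kappa(w_k)\,\varphi(q_{k+1}e^{f_{k+1}})\big).
\]
Hence $I\ge J$ for both schemes. Inequality \eqref{eq:gap} follows from \eqref{eq:trunc} and Fatou's lemma.

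Conversely, assume that $J(\mu)<\infty$ and that $\kappa(w_k)(\bar h_k-1)=0$ holds $\mu_k$-a.e.\ for all $k<T$. The second condition is void for the multinomial scheme. With $f_k=\log h_k$, the measure $\Gamma=e^F\Pt$ is a probability measure, under which the family grows as follows. The root has law $\mu_0$. A node at $x$ in generation $k$ has $\kappa(w_k(x))$ children with law $q_{k+1}(x,dy)h_{k+1}(y)$. It also has a Poisson process of children, whose intensity is this same measure multiplied by $w_k(x)-\kappa(w_k(x))$. By induction, generation $k$ has mean measure $\mu_k$, so $\Gamma$ is admissible. Its cost is
\[
\Gamma(F)=J(\mu)-\sum_{k<T}\mu_k\big(w_k(\bar h_k-1)\big)=J(\mu).\qedhere
\]
\end{proof}

\subsection{Stratified Resampling}

For the stratified scheme, equality requires that the deviation favor no parent at all. The difficulty is that the particles might arrange themselves so that $\bar h_k$ has average one on every stratum. We show that such an arrangement has a cost of its own.

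\begin{thm}\label{thm:strat}
Under Assumption~\ref{assum}, $I_{\rm strat}\ge J$. If $J(\mu)<\infty$, then $I_{\rm strat}(\mu)=J(\mu)$ if and only if $\bar h_k=1$ holds $\mu_k$-a.e.\ for every $k<T$.
\end{thm}

\begin{proof}
\emph{Sufficiency.} If the condition holds, then $\tilde q_k(x,dy)=q_k(x,dy)h_k(y)$ is a probability measure for $\mu_{k-1}$-a.e.\ $x$. Let $\Gamma$ have density $\exp\sum_kO_k^c(\log h_k)$ with respect to $\varpi^{\otimes T}\otimes\Pt$. Under $\Gamma$, the family grows as in the model with initial law $\mu_0$ and kernels $\tilde q_k$. By the equilibrium property of that model, $\Gamma$ is admissible for $\mu$. Its cost is $J(\mu)$.

\smallskip
\emph{The inequality.} Let $\Gamma$ be admissible with finite cost, and consider the first $L$ steps under the laws $\QQ$ and $\PP_\pi$ of Section~\ref{sec:lower}. Let $\cF_k$ be generated by $\theta^0$, the kept nodes of generations up to $k$ with their states, and the marks of the kept nodes of earlier generations. Lay the nodes of generation $k<T$ end to end on an interval $(0,t_k^L]$, and let $x_k(t)$ be the state of the node covering $t$.

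Call a stratum \emph{complete} if it lies in this interval and comes after the stratum whose point is specified by $\theta^0$. Apart from at most two children and a length of at most three, the complete strata account for all the children and the whole interval. Under $\PP_\pi$ and given $\cF_k$, their children are independent, and the child of the stratum $S$ has law $\int_Sq_{k+1}(x_k(t),\cdot)\,dt$. For bounded $f_{k+1}$, put
\[
m_S=\int_S(q_{k+1}e^{f_{k+1}})(x_k(t))\,dt,\qquad
R_k=\sum_{S\text{ complete}}\big(f_{k+1}(\text{child of }S)-\log m_S\big).
\]
Then $e^{R_k}$ has conditional mean one given $\cF_k$ under $\PP_\pi$. Writing $-\log m_S=1-m_S+\varphi(m_S)$ and using admissibility, we get
\[
\E_\QQ R_k=L\,j_{k+1}(f_{k+1})+\E_\QQ\sum_S\varphi(m_S)+O(1).
\]
Let $H_{\cF_k}$ denote relative entropy on $\cF_k$. The chain rule and the entropy inequality, applied to $\sum_{l\ge k}R_l$, give
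\begin{equation}\label{eq:main}
L\cH(\Gamma)\ge H_{\cF_k}(\QQ\,|\,\PP_\pi)+L\sum_{l>k}j_l(f_l)+\E_\QQ\sum_S\varphi(m_S)-O(1).
\end{equation}
The last sum runs over the complete strata of generation $k$. Since every root has law $\mu_0$, we have $H_{\cF_0}(\QQ\,|\,\PP_\pi)\ge LH(\mu_0\,|\,\nu_0)$. Taking $k=0$, letting $L\to\infty$ and optimizing over the $f_l$ proves that $\cH(\Gamma)\ge J(\mu)$.

\smallskip
\emph{Necessity.} Assume that $I_{\rm strat}(\mu)=J(\mu)<\infty$, and let $\Gamma$ attain the infimum. Fix $k<T$ and assume inductively that $\bar h_l=1$ holds $\mu_l$-a.e.\ for all $l<k$. Let $\tilde\PP$ be the law of the run started from $\pi$ with root law $\mu_0$ and kernels $\tilde q_1,\dots,\tilde q_k$. Then
\[
H_{\cF_k}(\QQ\,|\,\PP_\pi)=L\sum_{l\le k}H(\mu_l\,|\,\rho_l)+H_{\cF_k}(\QQ\,|\,\tilde\PP).
\]
Taking $f_l=f_l^M$ in \eqref{eq:main} and using \eqref{eq:trunc}, we obtain
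\begin{equation}\label{eq:two}
H_{\cF_k}(\QQ\,|\,\tilde\PP)=o(L),\qquad
\lim_{M\to\infty}\limsup_{L\to\infty}\frac1L\E_\QQ\sum_S\varphi(m_S)=0 .
\end{equation}

We use the first relation to show that the strata are placed independently of the particles. Write $\theta_k^i=(r,u)$ and let $s^i=u-r$ modulo $1$. This is the current position within a stratum, and each node of generation $k$ advances it by its normalized weight. Put $Y^i=(\theta^i_0,\dots,\theta^i_{k-1},s^i)$, and let $\Xi_i$ be the part of the $i$th family recorded in $\cF_k$. Then $Y^i$ is a function of $(Y^{i-1},\Xi_i)$. Under $\tilde\PP$, the law of $\Xi_i$ given the past depends only on $\theta^{i-1}_0,\dots,\theta^{i-1}_{k-1}$.

Expand the relative entropy of $(Y^0,\Xi_1,\dots,\Xi_L)$ by the chain rule. Its terms are non-negative, and they are non-decreasing by the stationarity of $\QQ$ and convexity. Their sum is $o(L)$, so they all vanish. Hence $(Y^0,\Xi_1,\Xi_2,\dots)$ has the same law under $\QQ$ and $\tilde\PP$.

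Let $\chi$ be a non-trivial character of $\mathbb R/\mathbb Z$, and let $\psi$ be a measurable function with $|\psi|\le1$. Conditioning on the generations before $k$ gives
\[
\big|\E_\QQ\,\psi(\theta^L_0,\dots,\theta^L_{k-1})\chi(s^L)\big|\le\E_\QQ\prod\big|\tilde q_k(\chi\circ w_k)(\text{state of the parent})\big| .
\]
The product runs over the nodes of generation $k$ in the first $L$ families, and $\tilde q_0$ stands for $\mu_0$. Each factor is less than one by Assumption~\ref{assum}. By Lemma~\ref{lem:phase}(i) and recurrence, the product tends to zero almost surely. The left-hand side does not depend on $L$, so it is zero. Thus $s^0$ is uniform and independent of $\theta_0^0,\dots,\theta^0_{k-1}$. It is therefore independent of the whole function $x_k(\cdot)$.

Averaging over $s^0$ now gives
\[
\E_\QQ\sum_S\varphi(m_S)\ge\gamma_L^M:=\E_\QQ\int\ind\{2\le t\le t_k^L-1\}\,\varphi\Big(\int_t^{t+1}(q_{k+1}e^{f^M_{k+1}})(x_k(t'))\,dt'\Big)dt .
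\]
By stationarity, $\gamma_L^M$ is superadditive in $L$. So the second relation in \eqref{eq:two} implies that $\gamma_L^M\to0$ as $M\to\infty$, for each fixed $L$. By Fatou's lemma and Lemma~\ref{lem:phase}(i), almost surely,
\[
\int_t^{t+1}\bar h_k(x_k(t'))\,dt'=1\qquad\text{for all }t\ge2 .
\]
The step function $\bar h_k\circ x_k$ is therefore periodic on $(2,\infty)$, with period one and mean one. If it had a jump, some consecutive normalized weights would add up to exactly one. This has probability zero by Assumption~\ref{assum}. Hence $\bar h_k=1$ at all but finitely many nodes of generation $k$. By stationarity, $\bar h_k=1$ holds $\mu_k$-a.e.
\end{proof}

\subsection{Probability of an Estimation Error}

For a given test function, the two previous theorems yield a strict improvement as soon as the state is informative about the next value of that function.

\begin{cor}\label{cor}
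Under Assumption~\ref{assum}, let $T\ge1$, let $f$ be bounded and measurable, and let $y>\eta_T(f)$ satisfy $\eta_T(f>y)>0$. Assume that, for every $t>0$, the function $q_Te^{tf}$ is constant on no set of positive $\eta_{T-1}$-measure. Then there is $\gamma>0$ such that, for all large $n$,
\[
\PP_{\rm res}\big(\eta_T^n(f)\ge y\big)+\PP_{\rm strat}\big(\eta_T^n(f)\ge y\big)\le e^{-\gamma n}\,\PP_{\rm mult}\big(\eta_T^n(f)\ge y\big).
\]
\end{cor}

The condition on $q_Te^{tf}$ holds, for instance, for a scalar Gaussian autoregression with non-zero coefficient and any bounded, monotone, non-constant $f$.

\begin{proof}
We may assume that $f$ is continuous. Let $\mu$ minimize $J$ on the closed set $B=\{\mu_T(f)\ge y\}$; the minimum is finite. For $k<T$, we make two observations by varying $\mu_k$ alone.

First, $h_k>0$ holds $\rho_k$-a.e. Otherwise, mix $\mu_k$ with a proportion $\eps$ of $\rho_k(\cdot\,|\,h_k=0)$. The term $H(\mu_k\,|\,\rho_k)$ changes by $\eps\log\eps+O(\eps)$. The next term increases by at most $O(\eps)$, because the new $\rho_{k+1}$ is at least $1-O(\eps)$ times the old one. This contradicts minimality.

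Second, $\bar h_k=1$ a.e.\ implies $h_k=1$ a.e. To see this, mix $\mu_k$ with a proportion $\eps$ of $\rho_k$. The term $H(\mu_k\,|\,\rho_k)$ decreases by at least $\eps H(\mu_k\,|\,\rho_k)$. The next term changes by $-\mu_{k+1}(\log(1+\eps'(\zeta-1)))$, where $\eps'=O(\eps)$ and $\zeta=d\Phi_k(\rho_k)/d\rho_{k+1}$. Since $\mu_{k+1}(\zeta)=\rho_k(g_k\bar h_k)/\rho_k(g_k)=1$, this change is $o(\eps)$. Minimality forces $H(\mu_k\,|\,\rho_k)=0$.

By the first observation, $\rho_T$ is equivalent to $\eta_T$. Minimizing over $\mu_T$ then shows that $h_T$ is proportional to $e^{tf}$ for some finite $t\ge0$. If $t=0$, the second observation and backward induction give $\mu=\eta\notin B$. So $t>0$, and $\bar h_{T-1}\ne1$ holds $\mu_{T-1}$-a.e. By Theorems~\ref{thm:res} and~\ref{thm:strat}, both $I_{\rm res}$ and $I_{\rm strat}$ exceed $J$ at every minimizer. They are good rate functions and are at least $J$ everywhere, so their infima over $B$ exceed $\min_BJ$.

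Finally, mixing $\mu_T$ with a small proportion of $\rho_T(\cdot\,|\,f>y)$ shows that $J$ has the same infimum on the open set $\{\mu_T(f)>y\}$ as on $B$. The result follows from Theorem~\ref{thm:ldp}.
\end{proof}

\subsection{Systematic Resampling}

No such comparison holds for the systematic scheme, even up to a constant factor in the exponent. The example below uses the interleaving of light and heavy particles found in \cite{dcm}. Here the particles are independent and have a density, and the interleaved stretches occur by chance.

\begin{thm}\label{thm:syst}
For every $\eps\in(0,1/4)$, there are a model with $T=1$ that satisfies Assumption~\ref{assum} and a set $A$ with $\eta_1(A)\le\eps/2$, such that
\[
\liminf_n\frac1n\log\PP_{\rm syst}\big(\eta_1^n(A)\ge\eps\big)\ge-9\eps ,
\]
whereas for each of the other three schemes
\[
\limsup_n\frac1n\log\PP\big(\eta_1^n(A)\ge\eps\big)\le-\frac18 .
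\]
\end{thm}

\begin{proof}
Take $\X=(0,2)$, $g_0(x)=x$ and the identity kernel for $q_1$. For a small $\delta>0$, let $\nu_0$ be the equal mixture of the uniform laws on $(0,3\delta)$, $(2-3\delta,2)$ and $(0,2)$. Its mean is $1$. Let $A=(0,2\delta]$, so that $\eta_1(A)\le2\delta$.

Consider $\mu$ in the closed set $\{\mu_1(A)\ge\eps\}$. If $\mu_0(g_0)\le1/2$, Pinsker's inequality gives $H(\mu_0\,|\,\nu_0)\ge1/8$. Otherwise $\rho_1(A)\le4\delta$, and
\[
H(\mu_1\,|\,\rho_1)\ge\eps\log\frac1{4\delta}-\log2\ge\frac18
\]
for small $\delta$. This proves the second claim, by Theorems~\ref{thm:ldp}, \ref{thm:res} and~\ref{thm:strat}.

For the systematic scheme, take $c_0=1$ and consider the following cycle of two steps. Start from a phase $r$ that is uniform on $(0,\delta)$, and draw a state $x$ uniformly on $(\delta,2\delta)$. This light particle has one child and leaves the phase $r'=r+1-x$. Then take the state $x'=r'+1-r''$, where $r''$ is independent and uniform on $(0,\delta)$. We have $x'\in(2-3\delta,2)$. This heavy particle also has one child, and it leaves the phase $r''$.

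Let $\Gamma'$ be the average of the laws of these two steps, the rest of the tree being distributed as under $\Pt$ given the root. Under $\Gamma'$, the phase is stationary, the mean weight is one, and half of the children lie in $(0,2\delta)$. In each step the conditional density of the state is $1/\delta$, on a set where $\nu_0$ has density at least $1/(9\delta)$. So $\cH(\Gamma')\le\log9$.

The mixture $\Gamma=4\eps\,\Gamma'+(1-4\eps)\,\varpi\otimes\Pt$ is therefore admissible for some $\mu$ with $\mu_1((0,2\delta))\ge2\eps$. By convexity, its cost is at most $4\eps\log9\le9\eps$. The first claim follows by applying Theorem~\ref{thm:ldp} to the open set $\{\mu_1((0,2\delta))>\eps\}$.
\end{proof}

\section{Conclusions}

Over a finite horizon and under Assumption~\ref{assum}, the four standard particle filters satisfy large deviation principles, with rate functions given by the single formula \eqref{eq:I}. Residual and stratified resampling never lower the rate function of the multinomial filter, and they raise it strictly outside the cases described in Theorems~\ref{thm:res} and~\ref{thm:strat}. Systematic resampling has no such guarantee. The arrangements on which it fails may be exponentially rare and still be exponentially more likely than an error of the same size under multinomial resampling.

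We have not treated weights whose laws have atoms. In that case a positive fraction of the comparisons may be ties and the chain of phases may be reducible, so both halves of the proof would need new arguments. The behavior of the exponents as the horizon grows is also left open.

\end{document}
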